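# How Q-learners divide the gains from cooperation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Stateless Q-learners can learn to cooperate in a prisoner's dilemma, where there is only one way to do so. I ask which terms they settle on when there are many. In a class of dilemmas with any number of players and actions, fast logit learners maximize the smallest gain from cooperation minus the sum of the losses from being betrayed, each measured in units of the player's temperature. This gives closed-form levels of partial collusion in price and quantity duopolies. In an $n$-player demand game, slow greedy learners select the asymmetric Nash bargaining solution, with weights inversely proportional to their learning rates.

*JEL classification:* C72, C73, C78, D83, L41

*Keywords:* Q-learning, stochastic stability, bargaining, collusion

## 1. Introduction

Learning algorithms that cooperate must also, implicitly, agree on terms. In this paper I determine these terms for Q-learners that observe only their own payoffs and cannot condition on past play.

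Dolgopolov (2024) characterizes when two such learners cooperate in a prisoner's dilemma. He also lets their designers choose the parameters, and finds that each should learn as fast as possible and match the opponent's temperature. Both players earn the same in every long-run outcome of that game, so the parameters only decide whether there is a surplus. Who gets the surplus when it can be divided?

His cooperation threshold contains a hint. With learning rate one and logit temperatures proportional to $k_1,k_2$, the players cooperate when

$$\min_i\frac{\pi_{CC}-\pi_{NN}}{k_i}-\sum_i\frac{\pi_{NN}-\pi_{CN}}{k_i}>0. \tag{1}$$

Proposition 1 shows that the left-hand side is an objective function. In a class of dilemmas with any number of players and actions, the long-run outcomes are exactly the profiles that maximize it. They need not be equilibria, and intermediate levels of cooperation do not serve as stepping stones. When cooperation carries no risk, the criterion becomes the proportional bargaining solution of Kalai (1977), with temperatures as weights.

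Greedy experimentation gives a different answer. Proposition 2 shows that in a demand game the selected division maximizes the number of rejections needed to make somebody concede. For slow learners this is the Nash solution with weights $1/\alpha_i$, where $\alpha_i$ is the learning rate. Both design recommendations therefore fail once the surplus is divisible: a logit learner can gain from a higher temperature, and a greedy learner from slower learning.

The difficulty in both cases is that a learner stores outdated values for the actions she is not using. These can redirect play after a single experiment, and under the logit rule they are revised on many different time scales. For Proposition 1, I count time in trials of unpromising actions and compare the resulting chain with a reversible one. For Proposition 2, I show that single experiments can remove all outdated values.

## 2. Literature

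Waltman and Kaymak (2007, 2008) derive the logit threshold in the prisoner's dilemma for high learning rates and study Cournot markets by simulation. Dolgopolov (2024) treats all learning rates and proposes differentiated price competition as an extension. Xu and Zhao (2026) prove that greedy learners reach the Nash equilibrium of Bertrand-style games with many actions. They explicitly leave aside logit experimentation with more than two actions. They also announce a companion paper on further competition games, which I have not seen. To my knowledge, Proposition 1 is the first characterization for logit Q-learning with arbitrarily many actions and players. Martin et al. (2025) compare simulated profits of asymmetric Q-learning firms with bargaining solutions.

Bargaining solutions are known to emerge from other dynamics. Proposition 2 is closest to Young (1993b), where best responses to sampled demands lead to the Nash solution and sample sizes determine bargaining power. The idea that the cheapest one-unit concession governs stability is his. Agastya (1994) treats more players. Hwang et al. (2018) and Hwang and Rey-Bellet (2021) obtain egalitarian and other solutions from logit responses to the opponents' play. Among payoff-based models, Nax (2015) obtains nearly equal splits. Napel (2003) finds numerically that slowly adapting and frequently perturbed aspirations are advantageous.

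Marden et al. (2014) design a rule that maximizes total payoff. Wang and Wu (2026) obtain max–min selection among approximate equilibria from hypothesis testing with value-dependent exploration. The minimum in (1) has the same origin as theirs: the worst-off player experiments most, as in Bilancini and Boncinelli (2020). The sum in (1) comes from the separate record that a Q-learner keeps for each action.

The proofs use spanning trees (Freidlin and Wentzell, 1984; Young, 1993a) and step-by-step transitions (Ellison, 2000; Newton and Sawa, 2015). The state $g^*$ below plays the role of Dolgopolov's central state. Lemma 5 follows the idea, used by him and by Xu and Zhao, of tracking Q-values that can only decline.

Section 3 sets up the model. Section 4 treats dilemmas, section 5 treats the demand game, and section 6 returns to the choice of parameters.

## 3. Preliminaries

There are $n\ge2$ players with finite action sets $A_i$ and payoffs $\pi_i$. Fix a finite grid that contains all payoffs and has gaps of at most $\epsilon$. A state $g$ assigns to each action $b\in A_i$ a grid value $Q_i^b(g)$ between the lowest and highest payoff of that action.

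### 3.1. Unperturbed dynamics

After profile $a$ is played, player $i$ replaces $Q_i^{a_i}$ by

$$(1-\alpha_i)Q_i^{a_i}+\alpha_i\pi_i(a),\qquad \alpha_i\in(0,1],$$

rounded to the grid in the direction of $\pi_i(a)$. Her other values do not change. An action is *on path* if it has the player's highest value. In the unperturbed process $P_0$, each player chooses uniformly among her on-path actions. Any other choice is an *experiment*.

### 3.2. Perturbed dynamics

Let $\eta>0$ and $\beta=e^{-1/\eta}$. Players choose independently, under one of two rules.

- *Logit:* player $i$ chooses $b$ with probability proportional to $e^{Q_i^b/(k_i\eta)}$, where $k_i>0$ is her temperature.
- *Greedy:* she follows $P_0$ with probability $1-\beta$ and otherwise chooses uniformly from $A_i$.

In all games below, the state with every value at its minimum can be reached from every state. There is thus a unique invariant distribution $\mu_\eta$. Let $\nu_\eta(a)$ be the long-run frequency of profile $a$. The profile is *stochastically stable* if $\nu_\eta(a)$ does not tend to zero as $\eta\to0$. I write $X\lesssim Y$ if $X\le CY$ for small $\eta$, with $C$ independent of $\eta$.

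I use three standard facts about finite chains with one recurrent class.

**(F1)** The invariant mass of a state is proportional to the sum, over spanning trees directed to it, of the product of the transition probabilities on the tree (Freidlin and Wentzell, 1984, Chapter 6).

**(F2)** Let $Z$ meet the recurrent class. The chain observed only on $Z$ has invariant distribution proportional to $\mu_\eta$. Moreover, $\mu_\eta(g)=\sum_{q\in Z}\mu_\eta(q)V(q,g)$, where $V(q,g)$ is the expected number of periods spent at $g$, starting from $q$, before returning to $Z$.

**(F3)** For $g\ne g'$, let $p(g,g')$ be the probability of reaching $g'$ from $g$ before returning to $g$. Then $\mu_\eta(g)p(g,g')=\mu_\eta(g')p(g',g)$.

Proofs not given in the text are in Appendix A.

## 4. General results

### 4.1. Veto dilemmas

Let $\underline\pi_i(b)$ be the lowest payoff of action $b$.

**Definition 1.** A game is a *veto dilemma* if every player has an action $N$ such that

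(i) $\pi_i(a)=\underline\pi_i(a_i)$ whenever $a_j=N$ for some $j\ne i$;

(ii) $(N,\dots,N)$ is a Nash equilibrium.

With two players, this says that the actions most harmful to the opponent form an equilibrium. With more players, one defector must suffice to cause the full harm. Payoffs are otherwise unrestricted, and there may be other equilibria.

Let $v_i=\pi_i(N,\dots,N)$. Define the *gain* and the *exposure* of player $i$ by

$$w_i(a)=\frac{\pi_i(a)-v_i}{k_i},\qquad \ell_i(b)=\frac{v_i-\underline\pi_i(b)}{k_i}.$$

Then $\ell_i\ge0$ and $\ell_i(N)=0$. The generalization of (1) is

$$W(a)=\min_i w_i(a)-\sum_i\ell_i(a_i). \tag{2}$$

Its maximum $W^*$ is at least $W(N,\dots,N)=0$.

### 4.2. Stochastically stable profiles

Consider the logit rule with all $\alpha_i=1$. Rescale the payoffs and values of player $i$ by $z\mapsto(z-v_i)/k_i$. Payoffs become $w_i$, and choice probabilities become proportional to $\beta^{-Q_i^b}$.

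A *pair* is $s=(i,b)$ with $b\ne N$. Its value and exposure are written $Q^s$ and $\ell_s$. In every state, $Q^s\ge-\ell_s$ and $Q_i^N\ge0$. Let $g^*$ be the state where all these bounds hold with equality.

A pair, or its action, is *live* if $Q^s>0$. The action $N$ never counts as live. A period is a *trial* if some player chooses an action that is not live. A state is *quiet* if no value, including those of $N$, is positive. An *excursion* runs from a given state until the first later time at which the state is quiet.

Excursions can be exponentially long, but they contain few trials. A player who leaves her live actions is at least as likely to choose $N$ as any other action that is not live, and $N$ destroys the live actions that it meets.

**Lemma 1.** *(i) The expected number of trials in an excursion is bounded, uniformly in $\eta$ and the starting state.*

*(ii) If no pair in a set $S$ is live at $g$, the probability that every pair in $S$ is played during an excursion from $g$ is $\lesssim\beta^{-\sum_{s\in S}Q^s(g)}$.*

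Next, quiet states are rare to the extent that their values exceed the minimum. Let $E(q)=\sum_s(\ell_s+Q^s(q))$.

**Lemma 2.** *Every quiet state $q$ satisfies $\mu_\eta(q)\lesssim\mu_\eta(g^*)\beta^{E(q)}$.*

The two bounds offset each other. An unusually high value makes an action easier to try, but the state that holds it is rarer by at least the same factor. This is why stepping stones do not help. Let $m(g)=\min_i\max_bQ_i^b(g)$.

**Lemma 3.** *If $Q_i^{a_i}(g)\ge0$ for all $i$, then $\mu_\eta(g)\lesssim\mu_\eta(g^*)\beta^{\sum_i\ell_i(a_i)-m(g)}$.*

**Proposition 1.** *In a veto dilemma played by logit learners with $\alpha_i=1$, a profile is stochastically stable if and only if it maximizes $W$. Every maximizer $a$ has $\liminf_{\eta\to0}\nu_\eta(a)>0$.*

The selection persists for learning rates somewhat below one.

**Corollary 1.** *For every veto dilemma and all temperatures there is $\alpha_0<1$, independent of the grid, such that every stochastically stable profile of logit learners with $\alpha_i\ge\alpha_0$ maximizes $W$.*

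### 4.3. Examples

**Corollary 2.** *Consider logit learners with equal temperatures and learning rates sufficiently close to one.*

*(i) Two firms have zero costs and demands $1-p_i+\gamma p_j$, with $0<\gamma<1$. Let $p^N=1/(2-\gamma)$ and $p^M=1/(2-2\gamma)$ be the Nash and cartel prices, and let*

$$p^*=p^N+\frac{1-\gamma}{3-\gamma}\,(p^M-p^N).$$

*On any finite price set in $[p^N,2p^N]$ containing $p^N$ and $p^*$, the unique stochastically stable profile is $(p^*,p^*)$.*

*(ii) Two firms have zero costs and inverse demand $1-q_1-q_2$. On any finite quantity set in $[0,1/3]$ containing $1/3$ and $7/24$, both produce $7/24$. This is halfway between the Nash and cartel quantities.*

*(iii) Let $\pi_i=\min_je_j-ce_i$, with $e_i\in\{0,\dots,\bar e\}$ and $c>0$. All players choose $\bar e$ if $c<1/(n+1)$, and all choose $0$ if $c>1/(n+1)$.*

**Proof.** These are veto dilemmas with $N$ equal to $p^N$, $1/3$ and $0$ respectively. Take $k_i=1$. In (i) and (ii), write the distances of the two actions from $N$ as $z+h$ and $z-h$. Each exposure is the squared distance. Bounding the smaller gain by the average gain gives, respectively,

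$$W\le\gamma p^Nz-(3-\gamma)z^2-(3+\gamma)h^2,\qquad W\le z/3-4z^2-2h^2,$$

with equality at $h=0$. The unique maximizers have $h=0$, with $z=\gamma p^N/(6-2\gamma)$ and $z=1/24$. In (iii), $W=\min_ie_i-c\max_ie_i-c\sum_ie_i\le(1-(n+1)c)\min_ie_i$, with equality exactly when efforts are equal. Apply Corollary 1. □

## 5. Demand game

There are $M$ units to divide, as in Nash (1953). Each player demands $a_i\in\{L,\dots,M\}$, where $L$ is a positive integer with

$$nL\le M\le L(L-1). \tag{3}$$

The smallest demand can be of order $\sqrt M$, a vanishing share of the total. A profile is *feasible* if $\sum_ia_i\le M$, and a *division* if equality holds. A feasible profile pays $u_i(a_i)$, and any other profile pays zero to everybody. Each $u_i$ is concave and strictly increasing, with $u_i(0)=0$.

This is a veto dilemma with $N=M$ and no exposure, so Proposition 1 gives the discrete version of Kalai's solution.

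**Corollary 3.** *For logit learners with $\alpha_i=1$, the stochastically stable profiles are the feasible profiles that maximize $\min_iu_i(a_i)/k_i$.*

For the rest of the section, consider the greedy rule with arbitrary learning rates. Define

$$r_i(y)=\min\{t\ge1:(1-\alpha_i)^tu_i(y)<u_i(y-1)\}.$$

This is the number of consecutive rejections after which a demand of $y$ looks worse than receiving $y-1$. I assume that $(1-\alpha_i)^tu_i(y)$ never equals $u_i(y-1)$, which excludes countably many rates. I also take $\epsilon$ sufficiently small given the other parameters. For a division $x$, let

$$R(x)=\min_ir_i(x_i),\qquad R^*=\max_xR(x).$$

A *rest state* with profile $a$ is a state in which $a$ is feasible, $a$ is the only on-path profile, and $Q_i^{a_i}=u_i(a_i)$ for all $i$. Rest states are absorbing under $P_0$.

**Lemma 4.** *From every state, some sequence of on-path profiles leads to a rest state.*

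A *leg* leads from one rest state to another through a period with exactly one experiment, followed by finitely many periods of on-path play. Write $g\Rightarrow g'$ if zero or more legs lead from $g$ to $g'$. At a rest state, conditional on some experiment occurring, any prescribed leg has probability $\gtrsim1$. Removing returns to $g$ from the sequence of legs therefore gives

$$g\Rightarrow g'\ne g\quad\text{implies}\quad p(g,g')\gtrsim\beta. \tag{4}$$

For a division $x$, let $g_x$ be the rest state with $Q_i^y=u_i(y)$ for $y\le x_i$ and $Q_i^y=0$ for $y>x_i$. It has no outdated values.

**Lemma 5.** *Every rest state $g$ satisfies $g\Rightarrow g_x$ for some division $x$.*

There are two ways to upset $g_x$. A run of rejections can force a concession, or lucky simultaneous experiments can make a high demand look attractive. Condition (3) ensures that the second way is no cheaper, even in combination with the first.

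**Lemma 6.** *If $g$ is a rest state whose profile is not $x$, then $p(g_x,g)\lesssim\beta^{R(x)}$.*

The first player to concede has more than her share in a maximizer of $R$. The released unit can then go to a player who has less.

**Lemma 7.** *Let $R(x^*)=R^*>R(x)$. There is a division $x'$ with $\|x'-x^*\|_1<\|x-x^*\|_1$ and $p(g_x,g_{x'})\gtrsim\beta^{R(x)}$.*

**Proposition 2.** *If $R^*\ge2$, every stochastically stable profile of greedy learners is a division that maximizes $R$.*

**Proof.** By (F3) and Lemmas 6 and 7,

$$\mu_\eta(g_x)\beta^{R(x)}\lesssim\mu_\eta(g_{x'})\beta^{R(x')}$$

for $x,x'$ as in Lemma 7. Iterating until a maximizer is reached gives $\mu_\eta(g_x)\beta^{R(x)}\lesssim\beta^{R^*}$ for every division $x$.

Let $g$ be a rest state whose profile $a$ is not a maximizing division, and take $x$ with $g\Rightarrow g_x$. If $a=x$, then either $g=g_x$, or (4), (F3) and $p(g_x,g)\lesssim\beta$ apply. In both cases $\mu_\eta(g)\lesssim\mu_\eta(g_x)\lesssim\beta^{R^*-R(x)}$. If $a\ne x$, then (4), (F3) and Lemma 6 give $\mu_\eta(g)\lesssim\beta^{R^*-1}$. Both bounds tend to zero.

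States other than rest states are transient under $P_0$ by Lemma 4, so their mass also vanishes. □

**Corollary 4.** *Let $\alpha_i=\tau\bar\alpha_i$ for fixed $\bar\alpha_i>0$. Suppose that $\hat x$ maximizes*

$$\prod_iu_i(x_i)^{1/\bar\alpha_i}$$

*over divisions, and that $\hat x_i>L$ for all $i$. For all sufficiently small admissible $\tau$, every stochastically stable profile is within $n-1$ units of $\hat x$ in each coordinate. If $\hat x$ is the unique maximizer, it is the unique stochastically stable profile.*

**Proof.** As $\tau\to0$,

$$\tau r_i(y)\to\delta_i(y)=\frac1{\bar\alpha_i}\log\frac{u_i(y)}{u_i(y-1)}.$$

This limit is positive and strictly decreasing in $y$. In particular, $R^*\ge2$ for small $\tau$. Optimality of $\hat x$ and monotonicity give $\delta_j(\hat x_j+1)\le\min_i\delta_i(\hat x_i)$ for every $j$. A division with some $x_j\ge\hat x_j+2$ therefore has $R(x)<R(\hat x)$ for small $\tau$. The first claim follows because both divisions sum to $M$. If $\hat x$ is unique, the inequalities are strict, which also excludes $x_j=\hat x_j+1$. □

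## 6. Discussion

### 6.1. Supergame

In the prisoner's dilemma, raising one's learning rate never hurts. In the demand game it can. Take two greedy learners with $u_i(y)=y$, $M=100$ and $L=11$. If both use $\alpha_i=0.003$, then $R^*=7$ and each receives between 45 and 55 units. If player 1 slows to $\alpha_1=0.001$, then $R^*=14$ and she receives between 74 and 77.

Matching the opponent's temperature fails even in a prisoner's dilemma, once cooperation is divisible. Let $\pi_i=bx_j-cx_i$ with $b>3c>0$, where contributions lie in a finite subset of $[0,1]$ containing both endpoints. Take logit learners with $\alpha_i=1$, $k_1=\kappa\ge1$ and $k_2=1$. For given $x_2$, the function $W$ increases in $x_1$ until the two gains are equal and decreases afterwards. The peak is at

$$x_1=\frac{b+\kappa c}{\kappa b+c}\,x_2.$$

Along this ray $W$ is linear in $x_2$, with a slope that equals $b-3c>0$ at $\kappa=1$. Equal temperatures thus give full cooperation. For $\kappa$ slightly above one, player 2 still contributes $1$, while player 1 contributes only $(b+\kappa c)/(\kappa b+c)$, provided this level is available. She is strictly better off.

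### 6.2. Scope of the results

The logit results require fast learning. The restriction cannot simply be dropped, since slow learners defect in every prisoner's dilemma (Dolgopolov, 2024, Corollary 5). I do not have a formula for slow logit learners with many actions.

Definition 1 excludes actions harsher than the equilibrium action, such as prices below $p^N$ in Corollary 2. The proof of Proposition 2 uses the minimum demand in (3), and the proposition is silent when $R^*=1$. All results concern myopic learners and long-run frequencies. In Corollary 4, experimentation vanishes before the learning rates do.

## 7. Conclusion

When cooperation can take several forms, the parameters of Q-learning act as bargaining weights. Fast logit learners weigh the gain of the worst-off player against the exposure of all players, and a higher temperature strengthens a player's claim. Slow greedy learners reach the Nash solution, and the player who forgets most slowly has the largest weight. Designers who would agree on parameters in a prisoner's dilemma therefore have conflicting interests in richer games.

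## Appendix A. Remaining proofs

**Proof of Lemma 1.** (i) Let $K(g)$ be twice the number of live pairs, plus one if some $Q_i^N$ is positive. Then $K(g)=0$ exactly at quiet states. A period that is not a trial cannot raise $K$.

Fix a state $g$ that is not quiet. Let $p_j$ be the probability that player $j$ chooses an action that is not live, and let $i$ maximize it. A trial has probability at most $np_i$. Since $N$ has the highest value among the actions that are not live, $i$ plays $N$ with probability at least $p_i/|A_i|$. Each $j\ne i$ has an on-path action that is live or equals $N$, and plays it with probability at least $1/|A_j|$. Conditional on a trial, the resulting profile thus has probability at least $c=1/(n\prod_j|A_j|)$.

This profile lowers $K$. If it contains a live action, the value of that action falls to its minimum and no pair becomes live, so $K$ falls by at least one. Otherwise the profile is $(N,\dots,N)$ and sets every $Q_j^N$ to zero. That lowers $K$ unless these values were all zero already. But then no $j\ne i$ would have a live action, so $p_j=1$ and hence $p_i=1$. Player $i$ would have no live action either, and $g$ would be quiet.

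Consequently, from any state that is not quiet, the excursion ends within $\max K$ further trials with probability at least $c^{\max K}$. This proves (i).

(ii) Let $T$ be a nonempty set of pairs that belong to distinct players and are not currently live. The owner of $s\in T$ plays $s$ with probability at most $\beta^{-Q^s}$ times her probability of playing $N$. If all these owners play $N$, the period is a trial. By independence,

$$\Pr(\text{all of }T\text{ is played}\mid\text{current state, trial})\le\beta^{-\sum_{s\in T}Q^s}.$$

Now use induction on $|S|$, the empty case being trivial. The first period in which a member of $S$ is played is a trial, and the values in $S$ are unchanged until then. Summing over trials and using (i), the probability that this period falls in the excursion and involves exactly $T\subseteq S$ is $\lesssim\beta^{-\sum_{s\in T}Q^s(g)}$. The values in $S\setminus T$ are still unchanged. Apply the induction hypothesis to them from the new state, and sum over $T$. □

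**Proof of Lemma 2.** Let $\hat P$ be the chain observed on quiet states. Put $d_s(q)=-Q^s(q)\in[0,\ell_s]$. If $q\ne q'$ differ exactly on the set of pairs $S$, define $c_0(q,q')=\sum_{s\in S}d_s(q)$. Lemma 1(ii) gives

$$\hat P(q,q')\lesssim\beta^{c_0(q,q')}.$$

Call $s$ *raised* at $q$ if $d_s(q)<\ell_s$. A *reset* of $s$ sets its value to $-\ell_s$ and changes nothing else. It occurs if the owner plays $s$ while all others play $N$, followed if necessary by $(N,\dots,N)$. Its probability under $\hat P$ is $\gtrsim\beta^{d_s(q)}$, so resets attain the upper bound.

Rank the raised pairs of a state by $(d_s,s)$ lexicographically, using a fixed order on pairs. Let $T^*$ be the tree in which each quiet $q\ne g^*$ points to the reset of its lowest-ranked raised pair. Its root is $g^*$. Define

$$H(q,q')=E(q)+c_0(q,q')=\sum_{s\notin S}(\ell_s-d_s(q))+\sum_{s\in S}\ell_s.$$

This expression is symmetric in $q$ and $q'$.

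I claim that $T^*$ is a minimum undirected spanning tree for the weights $H$. By the cycle criterion, it suffices to show that each edge on the $T^*$-path between $q$ and $q'$ has weight at most $H(q,q')$.

Each member of $S$ is raised in at least one of the two states. Let $(\theta,\bar s)$ be the highest rank that a raised member of $S$ has in either state. Resetting all raised pairs of rank at most $(\theta,\bar s)$ takes $q$ and $q'$ along $T^*$ to the same state. Every edge on the path between them is therefore one of these resets.

By symmetry, consider such a reset of $s$ at a state $q''$ reached from $q$. Its weight is $E(q'')+d_s(q)$. There are two cases.

1. Some $s'\in S$ is raised at $q''$. Then $d_s(q)\le d_{s'}(q)\le c_0(q,q')$ and $E(q'')\le E(q)$.
2. No member of $S$ is raised at $q''$. Then $E(q'')\le\sum_{s'\notin S}(\ell_{s'}-d_{s'}(q))$ and $d_s(q)\le\theta\le\ell_{\bar s}$.

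In both cases the weight is at most $H(q,q')$, which proves the claim.

A tree directed to $q$ has total $c_0$-cost equal to its $H$-weight, minus $\sum_{q'}E(q')$, plus $E(q)$. Since $E(g^*)=0$, this cost is at least that of $T^*$ plus $E(q)$. The lemma follows from (F1) and (F2). □

**Proof of Lemma 3.** At $g$, the player who attains $m(g)$ chooses $N$ with probability $\gtrsim\beta^{m(g)}$. A trial is at least as likely. Apply (F2) to the quiet states and multiply by the probability of a trial at $g$. The right-hand side then counts the trials made at $g$. By Lemma 1(i), applied from the first visit to $g$,

$$\mu_\eta(g)\beta^{m(g)}\lesssim\sum_{q\text{ quiet}}\mu_\eta(q)\Pr(\text{the excursion from }q\text{ visits }g).$$

Let $S=\{(i,a_i):a_i\ne N\}$. To visit $g$, the excursion must play every $s\in S$ with $Q^s(q)<0$. By Lemma 1(ii), this has probability $\lesssim\beta^{-\sum_SQ^s(q)}$. By Lemma 2, $\mu_\eta(q)\lesssim\mu_\eta(g^*)\beta^{\sum_S(\ell_s+Q^s(q))}$. Multiplying the two bounds gives the result. □

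**Proof of Proposition 1.** Let $b$ maximize $W$. Then $w_i(b)\ge0$ for all $i$. Let $g_b$ be the state obtained by playing $b$ at $g^*$, which happens with probability $\gtrsim\beta^{\sum_i\ell_i(b_i)}$. At $g_b$, action $b_i$ has value $w_i(b)$ and all other values are nonpositive. Hence $b$ is on path, and the probability of leaving $g_b$ is $\lesssim\beta^{\min_iw_i(b)}$. Balancing inflow and outflow gives

$$\nu_\eta(b)\gtrsim\mu_\eta(g_b)\gtrsim\mu_\eta(g^*)\beta^{-W^*}. \tag{5}$$

If $g_b=g^*$, then $W^*=0$ and (5) is immediate.

Now take a sequence $\eta\to0$ along which $\mu_\eta$ converges to some $\mu_0$ and $\nu_\eta(a)$ has a positive limit. The distribution $\mu_0$ is invariant for $P_0$. Thus $a$ is on path somewhere in a recurrent class $G$ of $P_0$ whose states all have positive $\mu_0$-mass.

Under $P_0$, from every state of $G$, each action $a_j$ is eventually played. Its value is unchanged until then, and an on-path value is at least $Q_j^N\ge0$. Hence $Q_j^{a_j}\ge0$ throughout $G$.

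Let $i$ minimize $w_i(a)$. Follow $P_0$ from a play of $a$ until just before $a_i$ is next played. At that state $g\in G$, the highest value of player $i$ is $w_i(a)$, so $m(g)\le\min_jw_j(a)$. Along the sequence, Lemma 3 gives

$$1\lesssim\mu_\eta(g)\lesssim\mu_\eta(g^*)\beta^{-W(a)}. \tag{6}$$

By (5), the right-hand side is $\lesssim\beta^{W^*-W(a)}$. Therefore $W(a)=W^*$.

Every sequence $\eta\to0$ has a subsequence of this kind for some $a$. So (6) implies $\liminf\mu_\eta(g^*)\beta^{-W^*}>0$, and (5) gives $\liminf\nu_\eta(b)>0$ for every maximizer $b$. □

**Proof of Corollary 1.** Let $P^1$ be the chain with all rates equal to one, restricted to states whose values are payoffs. Let $\nu^1_\eta$ denote its frequencies. Each choice probability is within constant factors of a power of $\beta$. By (F1), the same holds for $\nu^1_\eta(a)$. Proposition 1 then gives $\sigma>0$ such that $\nu_\eta^1(a)\lesssim\beta^\sigma$ for every $a$ that does not maximize $W$.

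Now let $\alpha_i\ge1-\rho$ for all $i$ and consider the stationary process. Let $\bar g_t$ record the last payoff of every action. Each actual value differs from the recorded one by at most $\rho$ times the payoff range. Given the past, each profile therefore has probability within a factor $\beta^{\pm C\rho}$ of its probability under $P^1$ at $\bar g_t$.

The law of $\bar g_t$ is invariant for the kernel $\Pr(\bar g_{t+1}=\cdot\mid\bar g_t=\cdot)$, defined to equal $P^1$ at states of probability zero. The entries of this kernel are within the same factor of those of $P^1$. Applying (F1) to both kernels gives $\nu_\eta(a)\le\beta^{-C'\rho}\nu_\eta^1(a)$, where $C'$ depends only on the game and the temperatures. Any $\rho<\sigma/C'$ suffices. □

**Proof of Lemma 4.** Let $\Theta_i=\min_b\sum_{y\ne b}Q_i^y$ be the sum of all values of player $i$ except one highest value. An on-path choice by $i$ cannot raise $\Theta_i$. First move, by on-path play, to a state with the smallest attainable $\sum_i\Theta_i$. No further on-path play can lower any $\Theta_i$.

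If no on-path profile is feasible, some player has a positive highest value, since otherwise $(L,\dots,L)$ would be on path. On-path play then strictly lowers the sum of all values. A feasible on-path profile therefore eventually appears. Among those that can appear, take $a$ with the largest total demand, and play it until $Q_i^{a_i}=u_i(a_i)$ for all $i$.

Suppose that some $i$ now has another on-path demand $y$. Then $y>a_i$, because $Q_i^y\le u_i(y)$. By the choice of $a$, the profile $(y,a_{-i})$ is infeasible. Playing it lowers $\Theta_i$, a contradiction. So the state is a rest state. □

**Proof of Lemma 5.** At a rest state with profile $a$, call player $j$ *settled* if $Q_j^y=0$ for all $y>a_j$.

*Step 1. If $y>a_i$ and $(y,a_{-i})$ is feasible, then legs lead to a rest state with that profile, and only $Q_i^y$ changes.*

Each experiment with $y$ raises its value. The state remains a rest state until $y$ is on path. From then on, $i$ plays $y$ until its value is $u_i(y)$. I say that $i$ *adopts* $y$.

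*Step 2. If the profile of a rest state $g$ is a division $x$, and all players except possibly $i$ are settled, then $g\Rightarrow g_x$.*

Let $i$ try a demand $y>x_i$ of positive value. It is rejected, and its value falls. Each $j\ne i$ is settled, so she still has an on-path demand of at most $x_j$. Let her play the highest such demand, while $i$ plays $x_i$, until a rest state is reached. Then let everyone who conceded adopt her former demand.

The profile is $x$ again, the others are still settled, and $Q_i^y$ is the only value of $i$ that has changed. Repeating this makes $i$ settled. Finally, experiments with demands $y<x_j$ succeed, and bring their values to $u_j(y)$ without any other effect.

*Step 3.* Start from any rest state, and let player 1 adopt all unclaimed units. If some $j\ne1$ is not settled, let her try a higher demand of positive value. It is rejected, which strictly lowers $\Theta_j$. Continue to a rest state by Lemma 4, and repeat.

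Apart from these rejected experiments, players $2,\dots,n$ always play on path. Hence $\sum_{j\ne1}\Theta_j$ falls in each round. The procedure ends at a state to which Step 2 applies. □

**Proof of Lemma 6.** Put $t=R(x)-1$. For every $i$,

$$(1-\alpha_i)^tu_i(x_i)>u_i(x_i-1)>\bigl(1-(1-\alpha_i)^t\bigr)u_i(M). \tag{7}$$

The first inequality holds because $t<r_i(x_i)$. Together with concavity, it gives $(1-\alpha_i)^t>1-1/x_i\ge1-1/L$. Concavity and (3) also give $u_i(M)\le\frac{M}{L-1}u_i(x_i-1)\le Lu_i(x_i-1)$. The second inequality follows. Take $\epsilon$ small enough that both inequalities survive an error of $t\epsilon$.

Start at $g_x$ and stop at the first return to $g_x$, or when $x$ ceases to be the only on-path profile. Call the latter event *escape*. It suffices to bound its probability. An *episode* begins with a period containing an experiment at a rest state, and ends at the next rest state or at escape. Its *excess* is its number of experiments minus one.

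*Escape requires a total excess of at least $t$.* Suppose that the total is smaller. Then each episode has at most $t$ experiments, and so at most $t$ rejections. A demand above $x_i$ can succeed only in a period with at least two experiments, and there are at most $t$ such periods altogether. Updates are monotone in the current value. Up to rounding errors of $t\epsilon$, the value of $x_i$ therefore stays at least the left term of (7), and the value of each higher demand stays at most the right term. Lower demands have values of at most the middle term. So there is no escape.

*A total excess of at least $h$ has probability $\lesssim\beta^h$, counted from the start of any episode.* A fixed number of periods without experiments ends an episode. Each further experiment must thus occur within a bounded time of the previous one. Given the past, an episode therefore has excess at least $e$ with probability $\lesssim\beta^e$.

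The expected number of episodes is bounded. Indeed, at a rest state with profile $x$ other than $g_x$, some value $Q_i^y$ differs from its value at $g_x$. With probability $\gtrsim1$, the next episode consists of the single experiment $y$. That episode either causes escape, or moves $Q_i^y$ strictly toward its value at $g_x$ with no other lasting change. A bounded number of such episodes stops the process.

Let $f_h$ be the largest probability of a total excess of at least $h$, over all starting rest states with profile $x$. Conditioning on the first episode with positive excess gives $f_h\lesssim\sum_{e=1}^h\beta^ef_{h-e}$, with $f_0=1$. By induction, $f_h\lesssim\beta^h$.

Finally, the process returns to $g_x$ at once unless the first period contains an experiment. Escape thus has probability $\lesssim\beta f_t\lesssim\beta^{R(x)}$. □

**Proof of Lemma 7.** Let $J=\{i:r_i(x_i)=R(x)\}$. Each $r_i$ is nonincreasing and $r_i(x_i^*)\ge R^*>R(x)$. Hence $x_i>x_i^*\ge L$ for all $i\in J$. Choose $j$ with $x_j<x_j^*$. Then $j\notin J$.

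From $g_x$, let $j$ demand $M$ for $R(x)$ consecutive periods while the others play on path. By (7), they keep their demands during these periods. Afterwards each $i\in J$ has $x_i-1$ as her only on-path demand, and for small $\epsilon$ everybody else retains her original one. On-path play now leads to a rest state. This sequence has probability $\gtrsim\beta^{R(x)}$.

Fix $i\in J$. Let the other members of $J$ adopt their former demands, and let $j$ adopt $x_j+1$. The resulting division $x'$ transfers one unit from $i$ to $j$, so it is closer to $x^*$. Everybody except possibly $i$ is settled, and Step 2 in the proof of Lemma 5 leads to $g_{x'}$.

These legs do not pass through $g_x$. Since the process waits at each rest state until the next experiment, they are followed with probability $\gtrsim1$. □
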